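# Learning Semialgebraic Concepts with Randomized Active Over-Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In active over-labeling, a learner buys labels that are finer than the binary concept it must learn. We ask how much a well-designed label hierarchy can save when labels are noise-free and the learner knows the design. For Boolean combinations of $k$ linear inequalities in $d$ features, we construct a random hierarchy with four leaves. For any target and any pool of $m$ instances chosen independently of the hierarchy, $\mathrm{poly}(k,d)\log m$ purchases label the whole pool with probability at least $2/3$. This covers every semialgebraic class, with no margin or precision assumption. Four leaves and $\Omega(\log m)$ purchases are necessary already for halfplanes, and the result fails for a class of VC dimension two. We also give nearly tight bounds for hierarchies fixed before the pool is chosen. For halfplanes on an $N\times N$ grid, the best such hierarchy with a constant number $K\ge4$ of leaves has label complexity $\Theta(\min\{m,\log N\})$. To reach $O(\log m)$ for all $m$, $\Omega(\log N/\log\log N)$ leaves are necessary and $O(\log N)$ suffice.

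## 1 Introduction

An annotator who can decide a binary question can often say more. One who recognizes an article about economics may also know that it concerns trade. Mo, Scott and Downey [1] proposed buying such finer labels even when only the coarse concept matters, and called this *active over-labeling*. They analyze its pool-based label complexity for unions of $k$ disjoint intervals, with one labeled point supplied in each interval. Labeling a pool of $m$ points can take $\Omega(m)$ coarse labels, whereas $O(k\log m)$ labels that name the interval are enough.

That argument uses the order of the real line. In higher dimensions, active learning on arbitrary pools is much harder. Halfplanes need $\Omega(m)$ coarse labels [2]. Comparisons between instances do not remove this bound for halfspaces in $\mathbb R^3$ [3], and signs of derivatives do not remove it for quadratic thresholds in $\mathbb R^2$ [4].

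We show that one randomly designed extra bit per instance removes it for every semialgebraic class, provided that the pool and target do not depend on the random design. The learner buys labels of single pool instances only. Its label complexity is logarithmic in $m$ and polynomial in the number of features and inequalities. The extra bit is a hash of an inequality's real-valued score, so the oracle must know these scores.

We also show that the independence requirement cannot be dropped. Every fixed $K$-leaf hierarchy for halfplanes on the $N\times N$ grid admits a pool of order $\log N/(K\log K)$ points on which linearly many purchases are needed. Two short upper bounds show that this is tight for constant $K\ge4$, and that it determines the number of leaves needed for logarithmic label complexity up to a factor of $\log\log N$.

Section 2 defines the model. Section 3 states the results and proves all but the main upper bound, which is proved in Section 4. Section 5 discusses limitations, Section 6 covers related work, and Section 7 concludes.

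## 2 Problem Definition

Let $\mathcal C$ be a class of concepts $f:\mathcal X\to\{0,1\}$. A *labeling tree* has $K\ge2$ leaves, each lying below one of the two coarse labels. A *fixed hierarchy* $g$ assigns to every $f\in\mathcal C$ and $x\in\mathcal X$ a leaf $g_f(x)$ below $f(x)$. A *random hierarchy* is a random choice of $g$ on a given tree. The trees of [1] subdivide only the positive class. We allow both classes to be subdivided, which Proposition 1 shows to be necessary.

The learner knows $g$ and a finite pool $U\subseteq\mathcal X$, but not the target $f$. It adaptively purchases values $g_f(x)$ with $x\in U$, and it succeeds if it outputs $f|_U$. The *label complexity* is the least number of purchases that gives success probability at least $2/3$ for every $f$ and every $U$ with $|U|\le m$. The probability is over the learner's coins and, for a random hierarchy, over $g$. Throughout, $m\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences.

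A *monochromatic star* of size $m$ consists of instances $x_1,\dots,x_m$, concepts $f_1,\dots,f_m$ and a leaf, such that $g_{f_i}(x_j)$ is that leaf whenever $i\ne j$, while $f_i(x_i)$ is the opposite coarse label. A deterministic learner with $Q$ purchases succeeds on at most $Q+1$ of these targets, as one sees by following the run in which every answer is that leaf. By averaging, a monochromatic star forces $2m/3-1$ purchases.

**2.1 Intuition** Let the target be the sign of a linear score $a(x)$. Labels that give $a(x)$ to small relative error permit inference. Rescale each instance to have score near 1, and choose a basis of maximum volume. Every other instance is a bounded combination of this basis, so the labels of the basis determine its sign.

Such labels need infinitely many leaves, because scores can have any magnitude. We instead reveal one bit of a random periodic function of $\ln|a(x)|$. Pairs of these bits let the learner test a guess for the *ratio* of two scores. A finite list of guesses always contains one that is nearly right on a sizable part of the pool, and approximate ratios suffice for inference. Against a fixed hierarchy, by contrast, an adversary can zoom in repeatedly, adding at each scale a point and a halfplane whose labels reveal nothing.

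## 3 Theoretical Results

**3.1 Random Hierarchies** We begin with what randomization cannot achieve.

**Proposition 1.** *The following hold for every random hierarchy with $K$ leaves.*

*(a) If one coarse label has only one leaf, halfplanes in $\mathbb R^2$ have label complexity at least $2m/3-1$. In particular, this holds when $K\le3$.*

*(b) Halfplanes have label complexity at least $\log_K(2m/3)$.*

*(c) The class of non-vertical lines in the disjoint union of the planes $\mathbb F_p^2$, $p$ prime, has VC dimension two and label complexity at least $m/4$.*

*Proof:* For (a), place $m$ points on a circle. Each can be separated from the rest with either orientation, which gives a monochromatic star for every $g$. For (b), use the same pool. Once $g$ and the coins are fixed, $Q$ purchases allow at most $K^Q$ outputs.

For (c), two lines share at most one point, so no triple is shattered. Take $p\ge1000K^m$ and independent uniform points $x_1,\dots,x_m\in\mathbb F_p^2$. In experiment 0 the target is an independent uniform line. In experiment $i\ge1$ it is a uniform line through $x_i$.

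Fix $g$ and the points other than $x_i$. Their labels split the lines into at most $K^m$ sets. Let one of these have density $\sigma$. For distinct lines, the events that they contain $x_i$ have nonpositive covariance. Hence the fraction of the lines through $x_i$ that lie in the set has mean $\sigma$ and variance at most $\sigma/p$. By Cauchy–Schwarz, the joint laws of the pool and these labels in experiments 0 and $i$ are within total variation distance $\sqrt{K^m/p}$.

Consider the event that the learner declares $x_i$ negative without purchasing it. This event does not depend on the label of $x_i$, and it is an error in experiment $i$. In experiment 0 its probability, averaged over $i$, is at least $2/3-1/p-Q/m-m/p^2$, where the last term accounts for repeated points. Therefore
$$Q/m\ \ge\ 1/3-1/p-m/p^2-\sqrt{K^m/p}\ \ge\ 1/4.\qquad\square$$

In contrast, four leaves suffice for classes defined by real inequalities. Fix a feature map $\phi:\mathcal X\to\mathbb R^d$, $d\ge2$, whose first coordinate is 1, and a Boolean function $G$. A *$(k,d)$-class* is a class of concepts of the form
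$$f(x)=G\big(\mathbf 1[a_1(x)\ge0],\dots,\mathbf 1[a_k(x)\ge0]\big),\qquad a_i(x)=\langle w_i,\phi(x)\rangle .$$
Halfspaces, unions of boxes and polytopes are examples. So is every class defined by a fixed Boolean combination of polynomial inequalities in the instance and the parameters, with monomials as features. These are the semialgebraic classes.

**Proposition 2.** *Every $(k,d)$-class has a random hierarchy with four leaves and the following property. For every $\delta\in(0,1/2)$ there is a learner that, for every target and every pool of at most $m$ instances chosen independently of the hierarchy, succeeds with probability at least $1-\delta$ and makes at most*
$$(kd)^{C}\big(\log m+\log^3(1/\delta)\big)$$
*purchases. The hierarchy does not depend on $m$ or $\delta$.*

The proof is in Section 4. A $(k,d)$-class has VC dimension $O(kd\log 2k)$, so a concept consistent with $\mathrm{poly}(k,d,1/\epsilon,\log(1/\delta))$ random examples has error at most $\epsilon$ with probability $1-\delta$ [6]. Proposition 2 therefore gives proper PAC learning with $(kd)^C(\log(1/\epsilon)+\log^3(1/\delta))$ purchases, for any distribution and target independent of the hierarchy.

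**3.2 Fixed Hierarchies** Let $\mathcal H_N$ be the class of halfplanes restricted to $\{0,\dots,N\}^2$, where $N\ge2$.

**Proposition 3.** *Every fixed $K$-leaf hierarchy for $\mathcal H_N$ has a monochromatic star of each size*
$$m\le \frac{c\log N}{K\log K}.$$
*For these $m$, its label complexity is at least $2m/3-1$.*

For a point $x=(u,y)$ and a line $\ell=(s,b)$, put $v(x,\ell)=y-su-b$. We first show that, for spread-out points and lines, exact and near incidences are about equally frequent. We use the same letter for a density and its measure.

**Lemma 1.** *Let $p$ and $q$ be bounded probability densities on $[0,1]^2$ and $[0,1]\times[-1,1]$. Suppose each gives mass at most $4r^{15/8}$ to every axis-parallel square of side $r\le1$. For Borel functions $h_1,h_2$ with values in $[-1,1]$, define*
$$\Lambda(t)=\iiint (h_1p)(u,su+b+t)\,(h_2q)(s,b)\,du\,ds\,db .$$
*Then $|\Lambda(t)|\le C$ and $|\Lambda(t)-\Lambda(t')|\le C|t-t'|^{3/8}$.*

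*Proof:* Write $e(t)=e^{2\pi it}$, $A=h_1p\,e^{\pi u^2}$ and $B=h_2q\,e^{\pi s^2}$. Then
$$\hat\Lambda(\xi)=\iint A(x)B(\ell)\,e(\xi b-\xi y)\;e^{-\pi(u^2+s^2)}e(\xi su)\,dx\,d\ell .$$
With $D=1+\xi^2$, the Fourier transform of $e^{-\pi(u^2+s^2)}e(\xi su)$ at $(\zeta,\zeta')$ is
$$D^{-1/2}e^{-\pi(\zeta^2+\zeta'^2)/D}\,e(-\xi\zeta\zeta'/D).$$
By Plancherel's theorem, the kernel $e(-\xi\zeta\zeta'/D)$ has $L^2$ operator norm $(D/|\xi|)^{1/2}$. Hence
$$|\hat\Lambda(\xi)|^2\le\frac1{|\xi|}\int|\hat A(\zeta,\xi)|^2e^{-2\pi\zeta^2/D}d\zeta\int|\hat B(\zeta,-\xi)|^2e^{-2\pi\zeta^2/D}d\zeta .$$
Let $r\le1$ and $1/r\le|\xi|\le2/r$. In this range $e^{-2\pi\zeta^2/D}\le Ce^{-r^2(\zeta^2+\xi^2)}$. Summing over squares of side $r$ gives
$$\iint|\hat A(\zeta,\xi)|^2e^{-r^2(\zeta^2+\xi^2)}d\zeta\,d\xi\le \frac C{r^{2}}\iint p(x)p(x')e^{-\pi^2\|x-x'\|^2/r^2}dx\,dx'\le Cr^{-1/8},$$
and likewise for $B$. By Cauchy–Schwarz, the integral of $|\hat\Lambda|$ over this range of $\xi$ is at most $Cr^{3/8}$.

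Also $|\hat\Lambda|\le1$, and $\Lambda$ is continuous because translation is continuous in $L^1$. Fourier inversion and summation over dyadic $r$ give both bounds, the second through $\sum_r r^{3/8}\min\{1,|t-t'|/r\}\le C|t-t'|^{3/8}$. $\square$

For a set $E$ of point–line pairs, define $\Lambda_E$ in the same way with $\mathbf 1_E$ in place of $h_1h_2$. It is the density of $v$ under $p\times q$ restricted to $E$. Call $E$ *blocky* if it is a finite union of products $P_i\times L_i$, with the $P_i$ pairwise disjoint and the $L_i$ pairwise disjoint. Giving each block a random sign writes $\mathbf 1_E$ as an average of products $h_1h_2$. So Lemma 1 holds for $\Lambda_E$ whenever $E$ is blocky.

A *flag* is a pair $(x,\ell)$ with $v(x,\ell)=0$. We measure flags by $du\,dy\,ds=du\,db\,ds$, and write $F(P,L)$ for the flags in $P\times L$. A *box* with sides $\alpha,\beta\in(0,1]$ is the set of flags with
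$$u-u_0\in[0,\alpha],\qquad s-s_0\in[0,\beta],\qquad y-y_0-s_0(u-u_0)\in[0,\alpha\beta].$$
Its volume is $(\alpha\beta)^2$. Define
$$\Phi(P,L)=\sup_{\text{boxes }\mathcal B}\frac{\operatorname{vol}(F(P,L)\cap\mathcal B)}{(\alpha\beta)^{15/8}} .$$

**Lemma 2.** *Let $P,L$ be Borel sets with $\Phi=\Phi(P,L)>0$, and give $P\times L$ a Borel coloring with $K\ge2$ colors. There are $x_1\in P$, $\ell_1\in L$ and Borel sets $P'\subseteq P$, $L'\subseteq L$ such that*

1. *$\Phi(P',L')\ge K^{-C}\Phi$;*
2. *$v(x_1,\ell_1)\le-K^{-C}\Phi^8$;*
3. *all pairs in $(P'\times\{\ell_1\})\cup(\{x_1\}\times L')$ have the same color and satisfy $v\ge K^{-C}\Phi^8$.*

*Proof:* **Step 1: rescaling.** Choose a box that attains at least $\Phi/2$. Then $\alpha\beta\ge(\Phi/2)^8$. Use the new coordinates
$$\frac{u-u_0}{\alpha},\qquad\frac{y-y_0-s_0(u-u_0)}{\alpha\beta},\qquad\frac{s-s_0}{\beta},\qquad\frac{b+su_0-y_0}{\alpha\beta}.$$
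This divides $v$ by $\alpha\beta$. A box with sides $\alpha',\beta'$ in the new coordinates is a box with sides $\alpha\alpha',\beta\beta'$ in the old ones.

Restrict $P$ to $[0,1]^2$ and $L$ to $[0,1]\times[-1,1]$, so that $F=F(P,L)$ consists of our flags in the chosen box. Let $\rho=\operatorname{vol}F$, let $\mu$ be uniform on $F$, and let $p,q\le1/\rho$ be the densities of its point and its line. By the choice of the box, $\mu(\mathcal B')\le2(\alpha'\beta')^{15/8}$ for every box $\mathcal B'$.

Let $S$ be a square of points and $T$ a square of lines, both of side $r$, in these ranges. The flags with point in $S$ lie in one box with sides $r,1$. Those with line in $T$ lie in two boxes with sides $1,r$. So Lemma 1 applies. The flags in $S\times T$ lie in $\lceil2/r\rceil$ boxes with sides $r,r$, so
$$\mu(S\times T)\le6r^{11/4}.\tag{3.1}$$

**Step 2: bounding the densities.** We find $P_0\subseteq P$ and $L_0\subseteq L$ with
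$$\Lambda_{P_0\times L_0}(0)\ge c_0,\qquad p(x)q(\ell)\le C_0/\rho\ \text{ on }P_0\times L_0,\tag{3.2}$$
where $c_0,C_0$ are absolute. Lemma 1 gives $\mathbb E_\mu[pq]\le C/\rho$. So, for a suitable $C_0$, the flags with $pq\le C_0/\rho$ have $\mu$-mass at least $1/2$.

Partition the two ranges into $3r^{-2}$ squares in total, where $1/r$ is an integer. For a square $S$ of points, let $A_S$ be the least number for which $P_S=\{x\in S:0<p(x)\le A_S\}$ has $p$-mass at least $r^2/12$. Put $A_S=\infty$ if there is none. Define $B_T$ and $L_T$ likewise for lines.

The points with $p(x)<A_S$ and the lines with $q(\ell)<B_T$ have total mass at most $1/4$. By (3.1), at least $r^{-11/4}/24$ pairs $S\times T$ therefore contain a flag and satisfy $A_SB_T\le C_0/\rho$. On each of them $|v|\le4r$.

Let $W$ be the union of all $P_S\times L_T$ with $A_SB_T\le C_0/\rho$. We have shown that $\int_{-4r}^{4r}\Lambda_W\ge cr^{5/4}$. Rank the numbers $A_S$ and $C_0/(\rho B_T)$ together, placing the former first in ties. Split the pairs $(S,T)$ in $W$ by the first binary digit at which their ranks differ. This partitions $W$ into $O(\log(1/r))$ blocky sets. Hence
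$$\Lambda_W(0)\ge cr^{1/4}-Cr^{3/8}\log(1/r).$$
Fix an absolute $r$ that makes the right side positive. One of the at most $2r^{-4}$ products forming $W$ then satisfies (3.2).

**Step 3: choosing a color.** Put $\kappa=c_0/(20K)$. We will choose first $\eta$ and then $\tau$, both at least $K^{-C}$, with $1/\eta$ an integer and $\tau\le\eta^2/5$. Define $\nu(E)=\tau^{-1}\int_\tau^{2\tau}\Lambda_E$. For small $\tau$, Lemma 1 gives $\nu(P_0\times L_0)\ge c_0/2$. So some color class $E$ of $(P_0\times L_0)\cap\{\tau\le v\le2\tau\}$ has $\nu(E)\ge10\kappa$.

Let $I(x)=\lfloor u/\eta\rfloor$ and $J(\ell)=\lfloor s/\eta\rfloor$, and put
$$Y(x,j)=\tau^{-1}q\{\ell:(x,\ell)\in E,\ J(\ell)\ge j\},$$
$$Z(\ell,i)=\tau^{-1}p\{x:(x,\ell)\in E,\ I(x)\ge i\}.$$
Let $j(x)$ be the least $j\ge0$ with $Y(x,j)<\kappa$. The pairs of $E$ with $J(\ell)\ge j(x)$ have $\nu$-mass at most $\kappa$.

The sets $\{J(\ell)=j(x)-1\}$ and $\{J(\ell)=j(x)-2\}$ are blocky. Each has $(p\times q)$-mass at most $8\eta^{7/8}$, since a strip of slopes is covered by $2/\eta$ squares. A nonnegative function with the Hölder bound of Lemma 1 and a value $M$ has integral at least $cM^{11/3}$. Each of the two sets thus has $\nu$-mass at most $C\eta^{1/5}$. Choose $\eta$ to make this at most $\kappa/2$.

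Every other pair of $E$ satisfies $Y(x,J(\ell)+2)\ge\kappa$. The same argument applies with points and lines exchanged. Therefore
$$E^*=\{(x,\ell)\in P_0\times L_0:\ Y(x,J(\ell)+2)\ge\kappa,\ Z(\ell,I(x)+2)\ge\kappa\}$$
has $\nu(E^*)\ge6\kappa$. For fixed values of $I$ and $J$, this set is a product. So $\Lambda_{E^*}(0)\ge6\kappa-C\eta^{-2}\tau^{3/8}\ge\kappa$ for a suitable $\tau$. By (3.2), the flags in $E^*$ have volume at least $\kappa\rho/C_0$.

**Step 4: choosing the point and line.** Draw $x_1=(u_1,y_1)$ from $p$ and $\ell_1=(s_1,b_1)$ from $q$ independently. Set
$$P'=\{x:(x,\ell_1)\in E,\ I(x)+2\le I(x_1)\},$$
$$L'=\{\ell:(x_1,\ell)\in E,\ J(\ell)+2\le J(\ell_1)\}.$$
Each flag of $E^*$ lies in $P'\times L'$ with probability at least $(\kappa\tau)^2$. Fix a draw with $\operatorname{vol}F(P',L')\ge\kappa^3\tau^2\rho/C_0$. For any flag $(x,\ell)$ in this set,
$$v(x_1,\ell_1)=v(x_1,\ell)+v(x,\ell_1)-v(x,\ell)-(s_1-s)(u_1-u)\le4\tau-\eta^2\le-\tau .$$
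Undoing the rescaling gives all three claims. $\square$

*Proof of Proposition 3:* Scale the grid into $[0,1]^2$. Start with $P=[0,1]^2$ and $L=[0,1]\times[-1,1]$, for which $\Phi=1$. Let $\bar x$ and $\bar\ell$ be obtained by rounding coordinates down to multiples of $1/N$. This changes $v$ by at most $4/N$. Color $(x,\ell)$ by the leaf of $\bar x$ under the halfplane $\{v(\cdot,\bar\ell)\le0\}$.

Apply Lemma 2 successively $n=mK$ times, obtaining $(x_1,\ell_1),\dots,(x_n,\ell_n)$. We always have $\Phi\ge K^{-Cn}$, so all the margins in the lemma are at least $K^{-9Cn}$. This exceeds $4/N$ if $c$ is small enough, and then rounding preserves their signs. For $i<j$, both $(x_j,\ell_i)$ and $(x_i,\ell_j)$ have $v>0$ and have the color of step $i$, while $v(x_i,\ell_i)<0$. Some $m$ steps share a color. Their rounded points and halfplanes form a monochromatic star. $\square$

**Proposition 4.** *The class $\mathcal H_N$ has (a) a fixed four-leaf hierarchy with label complexity $O(\min\{m,\log N\})$, and (b) a fixed hierarchy with $O(\log N)$ leaves and label complexity $O(\log m)$.*

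*Proof:* Each concept is the sign of an integer affine function $a$ with $1\le|a|\le N^{C}$ on the grid. This follows by applying Cramer's rule to a vertex of the system requiring $a\ge1$ on positive points and $a\le-1$ on negative ones. In particular, $|\mathcal H_N|\le N^C$.

For (a), add an independent random bit to each concept–point pair. The probability that some $M$ concepts have equal bits on some $M$ points is at most $N^{CM}2^{-M(M-1)}$, which is below 1 for some $M=O(\log N)$. Fix bits for which this does not occur. After any $M$ distinct purchases, fewer than $M$ concepts remain consistent. Each further purchase at a pool point where two of them disagree eliminates one.

For (b), use the leaf $(\operatorname{sgn}a(x),\lfloor12\ln|a(x)|\rfloor)$. Regard $a$ as linear in $(1,x)\in\mathbb R^3$. The leaf determines a multiple $\hat x$ of $(1,x)$ with $a(\hat x)\in[1,e^{1/12})$. Among any four such vectors, one, say $\hat x$, is a combination of the other three with coefficients in $[-1,1]$. If $a'$ gives those three points the same leaves as $a$, then $|a'(\hat x)-a(\hat x)|\le3(e^{1/12}-1)<1$. So their leaves determine the coarse label of $x$.

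Among any six points, at most three therefore have coarse labels undetermined by the leaves of the others. By symmetry, purchasing five random undetermined points at least halves the number of undetermined points in expectation. After $O(\log m)$ repetitions, none remains with probability at least $2/3$. $\square$

For constant $K\ge4$, Propositions 3 and 4(a) show that the best fixed hierarchy has label complexity $\Theta(\min\{m,\log N\})$. Label complexity $O(\log m)$, uniformly in $m$ and $N$, requires monochromatic stars to have bounded size. This forces $K=\Omega(\log N/\log\log N)$, within a factor $\log\log N$ of Proposition 4(b).

## 4 Approach

We now prove Proposition 2. Fix one representation $a_1,\dots,a_k$ for each concept, and put
$$\gamma=\frac1{8d},\qquad\Delta=\frac{\gamma^2}{8d}.$$
Let $\lambda(t)=\ln|t|$ for $t\neq0$, and $\lambda(0)=0$.

**4.1 The Hierarchy** There are *stages* $j=1,2,\dots$. Each concerns one score $a_i$ and is either a *phase stage* or a *sign stage*. These $2k$ types repeat cyclically. Draw the following independently.

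- For each stage, a Cauchy variable $\alpha_j$ with $\mathbb E\,e^{i\alpha_jt}=e^{-4d|t|}$, and three uniform angles $\omega_{j,-},\omega_{j,0},\omega_{j,+}$.
- For each instance, a uniform angle $\theta(x)$.
- For each instance and stage, a *mark*, present with probability $p_j=(j+1)^{-2}$.

An instance *belongs* to the lowest stage at which it is marked. It has no mark below $j$ with probability $q_j=\prod_{l<j}(1-p_l)\ge1/2$.

The leaf of $x$ is $(f(x),b(x))$, where $b(x)\in\{\pm1\}$. If $x$ belongs to no stage, $b(x)=1$. Otherwise, let it belong to a stage $j$ that concerns the score $a$. In a sign stage, $b(x)$ records whether $a(x)\ge0$. In a phase stage, $b(x)=1$ exactly when $\cos(\psi_j(x)-\theta(x))\ge0$, where
$$\psi_j(x)=\alpha_j\lambda(a(x))+\omega_{j,\operatorname{sgn}a(x)} .$$

**4.2 Inferring Signs from Ratios** Fix a score $a$ and a distribution $\mu$ on the pool with rational probabilities. A *candidate* is a pair $(T,z)$, where $T\subseteq\operatorname{supp}\mu$ has $\mu(T)\ge\gamma$ and $z$ is a linear function of $\phi$ that is positive on $T$. For $x,y\in T$, put $r(x)=\lambda(a(x))-\ln z(x)$ and
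$$M(x,y)=\mathbf 1[\operatorname{sgn}a(x)=\operatorname{sgn}a(y)]\;e^{-4d|r(x)-r(y)|}.$$
The *defect* of the candidate is $\sum_{x,y\in T}\mu(x)\mu(y)(1-M(x,y))$.

**Lemma 3.** *From $\mu$ and a candidate $(T,z)$ alone, one can construct a core $T^\circ\subseteq T$ with $\mu(T^\circ)\ge\gamma/2$. If the defect is at most $\Delta$, then $\operatorname{sgn}a$ is constant on $T^\circ$.*

*Proof:* Form a multiset of $H$ vectors, with $2d\mid H$, containing copies of $\hat x=\phi(x)/z(x)$ in proportion to $\mu(x)$ for $x\in T$. Repeat $H/(2d)$ times: among the remaining copies, remove a basis of their span that has maximum volume. Let $T^\circ$ consist of the instances with a copy left. At most half the copies are removed, so $\mu(T^\circ)\ge\gamma/2$.

Suppose the defect is at most $\Delta\le\mu(T)^2/(8d)$. By averaging and Markov's inequality, there is $y\in T$ such that at most $H/(4d)$ copies have $M(x,y)<1/2$. Some removed basis $\hat x_1,\hat x_2,\dots$ contains none of them. Regard $a$ as linear on feature vectors, and put $t=a(y)/z(y)$. Each $x_l$ has the sign of $y$ and satisfies $|r(x_l)-r(y)|\le1/(4d)$. Hence $|a(\hat x_l)-t|\le|t|/(2d)$, also when $t=0$.

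For $x\in T^\circ$, maximality and Cramer's rule give $\hat x=\sum_l\beta_l\hat x_l$ with $|\beta_l|\le1$. Applying $z$ shows that $\sum_l\beta_l=1$. So $|a(\hat x)-t|\le|t|/2$, and $\operatorname{sgn}a(x)=\operatorname{sgn}t$. $\square$

**Lemma 4.** *From $\mu$ alone, one can construct $e^{O(d\log d)}$ candidates such that, for every score $a$, one of them has defect at most $\Delta/3$.*

*Proof:* We use the following form of Forster's theorem [5, Proposition 2.11]. For a finitely supported distribution on nonzero vectors $\phi\in\mathbb R^d$, there are a subspace $V$ of dimension $d'\ge1$ and mass at least $d'/d$, and an invertible linear map $B:V\to V$, such that $\tilde\phi=B\phi/\|B\phi\|$ satisfies
$$\mathbb E\big[\langle v,\tilde\phi\rangle^2\mid\phi\in V\big]\ge\frac1{2d'}\qquad\text{for all unit }v\in V.\tag{4.1}$$

Take a $\zeta$-net of the unit sphere of $V$, of size at most $(3/\zeta)^d$, where $\zeta=\Delta/(192d^{3/2})$. For each net point $v'$, form
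$$T=\{x:\phi(x)\in V,\ \langle v',\tilde\phi(x)\rangle\ge1/(4\sqrt d)\},\qquad z(x)=\langle B^{\top}v',\phi(x)\rangle .$$
Keep the pairs with $\mu(T)\ge\gamma$. Add the candidate with $T=\{x:\phi(x)\in V\}$ and $z=1$. It has defect zero if $a$ vanishes on $V$.

Otherwise, $a=t\langle v,B\phi\rangle$ on $V$ for a unit vector $v$ and some $t\ne0$. By (4.1), $|\langle v,\tilde\phi\rangle|\ge1/(2\sqrt{d'})$ with conditional probability at least $1/(4d')$. After possibly negating $t$ and $v$, we have $\langle v,\tilde\phi\rangle\ge1/(2\sqrt d)$ on a set of mass at least $\gamma$.

The candidate of a net point within $\zeta$ of $v$ contains this set, so it is kept. On its set $T$, the ratio $a/(tz)$ is within $4\sqrt d\,\zeta$ of 1. Thus the sign of $a$ is constant there, and $r$ varies by at most $16\sqrt d\,\zeta$. The defect is at most $64d^{3/2}\zeta=\Delta/3$. $\square$

**4.3 A Weak Learner** The learner runs stages in *decreasing* order, skipping those whose type it does not need. Although it knows the hierarchy, it consults the random variables only as described here. An instance is *fresh* until it is purchased.

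To *run stage $j$* with a distribution $\mu$, the learner finds the fresh instances in $\operatorname{supp}\mu$ that are marked at $j$. If there are any, it draws $x,y$ from them independently with probabilities proportional to $\mu$. It purchases both and inspects their lower marks. The stage is *valid* if $x\ne y$ and both belong to $j$. Only then does the learner read $b(x),b(y),\theta(x),\theta(y)$ and $\alpha_j$.

Everything read before stage $j$ is determined by the learner's coins, the variables of higher stages and those of purchased instances. Conditional on this history, $\alpha_j$ and the $\omega_{j,\cdot}$ retain their original independent laws. So do the angles of fresh instances and their marks at stages up to $j$. Here we use that the pool and target are independent of the hierarchy.

**Lemma 5.** *Let $A=\lceil Cd^7\log d\rceil$ with $C$ large, let $J\ge A$, and let $n=300J^2/\Delta$. Suppose that $\mu$ is determined by the history, has rational probabilities at most $1/n$, and is supported on fresh instances. Using $A$ phase stages and $A$ sign stages for $a$, all with indices at most $2J$, the learner can output a set of $\mu$-mass at least $\gamma/2$ and the value of $\mathbf 1[a\ge0]$ on it. Conditional on the history, it fails with probability at most $\gamma/200$.*

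*Proof:* Consider one of these stages, conditional on everything before it. For distinct fresh $x,y$, the other marked fresh instances have expected mass at most $p_j$. By Jensen's inequality, the pair $(x,y)$ is drawn with probability at least
$$\frac{p_j^2\,\mu(x)\mu(y)}{(p_j+2/n)^2}\ \ge\ \Big(1-\frac4{np_j}\Big)\mu(x)\mu(y).$$
At most $4A$ instances are purchased during the call. So, counting a repeated or absent draw as a separate outcome, the law of the pair is within total variation distance
$$\frac{4(2J+1)^2+8A+1}{n}\le\frac\Delta6$$
of $\mu\times\mu$. Given a distinct pair, the stage is valid with probability $q_j^2$.

For a phase stage $j$ and each candidate of Lemma 4, put
$$X_j=\frac{\pi^2}{4q_j^2}\,b(x)b(y)\cos\Big(\theta(x)-\theta(y)-\alpha_j\ln\frac{z(x)}{z(y)}\Big)$$
if the stage is valid and $x,y\in T$. Otherwise put $X_j=0$. Then $|X_j|\le\pi^2$.

Averaging over $\theta(x)$ gives $\mathbb E[b(x)e^{i\theta(x)}]=(2/\pi)e^{i\psi_j(x)}$. Given that the stage draws distinct $x,y\in T$, the mean of $X_j$ is therefore
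$$\mathbb E\cos\Big(\alpha_j\big(r(x)-r(y)\big)+\omega_{j,\operatorname{sgn}a(x)}-\omega_{j,\operatorname{sgn}a(y)}\Big)=M(x,y).$$
So the conditional mean of $\mu(T)^2-X_j$ is within $\Delta/6$ of the defect. By Azuma's inequality and a union bound, its average over the $A$ phase stages is within $\Delta/3$ of the defect for all candidates at once, except with probability $e^{O(d\log d)-cA\Delta^2}\le\gamma/400$.

Choose the candidate with the smallest estimate. By Lemma 4, its defect is at most $\Delta$, so the sign is constant on its core. Each sign stage is valid with $x$ in the core with conditional probability at least $(\gamma/2-\Delta/6)/4\ge\gamma/16$. Except with probability $\gamma/400$, this happens in one of the $A$ sign stages, and reveals $\mathbf 1[a\ge0]$ on the whole core. $\square$

**4.4 Labeling the Pool** We combine calls to Lemma 5 by reweighting and voting. Instances that become too heavy for the lemma are deferred. For a pool of size $m$, set
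$$R(m)=\lceil Cd\ln(2km/\delta)\rceil,\qquad J(m)=4k^2A\,R(m),\qquad n(m)=300J(m)^2/\Delta .$$

**Algorithm 1** One pass over $m$ fresh instances, with $R=R(m)$ and $n=n(m)$.

```
function PASS(U)
  make all of U active; an instance becomes inactive
    as soon as it is purchased or deferred
  for i = 1, ..., k do
    give every active instance weight 1
    repeat R times
      while an active instance has more than 1/n of the active weight do
        defer it
      if no instance is active then return the deferred instances
      apply Lemma 5 to a_i and the normalized active weights
      for each active x in the set returned do
        record the returned bit as a vote for (x, i); halve the weight of x
  label each active x by applying G to its k majority votes
  return the deferred instances
```

*Proof of Proposition 2:* The learner runs one pass on the pool, starting at stage $2J(m)$. It runs a second pass on the $m'\le m$ deferred instances, which are still fresh, starting at stage $J(m')$. Finally, it purchases the instances that are deferred again.

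A pass runs at most $2kAR$ stages, and every $2k$ consecutive indices contain each type. So a pass uses at most $J$ indices. The two passes therefore use disjoint, decreasing ranges, and Lemma 5 applies to every call.

For correctness, fix a pass and a score. Each call fails with conditional probability at most $\gamma/200$. By a Chernoff bound, at most $\gamma R/32$ calls fail, except with probability $2^{-\gamma R/32}\le\delta/(2k)$. Assume this is so.

The total active weight never increases, and each successful call multiplies it by at most $1-\gamma/4$. It thus ends at no more than $me^{-\gamma R/8}\le e^{-\gamma R/16}$. An active instance with $t$ votes has weight $2^{-t}$, so $t>\gamma R/16$. At most $\gamma R/32$ of its votes are wrong, so the majority is right. A union bound over the $k$ scores and two passes gives success probability at least $1-\delta$.

For the cost, a pass makes at most $4kAR$ purchases. Each deferral multiplies the total weight by at most $1-1/n$. That weight starts at no more than $m$ and is at least $2^{-R}$ while any instance is active. Hence a pass defers at most
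$$k\big(1+n(\ln m+R)\big)\le(kd)^C\log^3(m/\delta)$$
instances. In particular, $\log m'\le C\big(\log(kd)+\log\log(m/\delta)\big)$. The final step therefore purchases at most
$$(kd)^C\log^3(m'/\delta)\le(kd)^{C}\big(\log m+\log^3(1/\delta)\big)$$
labels, and the two passes obey the same bound. $\square$

## 5 Discussion

For halfplanes in $\mathbb R^2$, every fixed finite hierarchy has linear label complexity, by Proposition 3 with $N\to\infty$. A random hierarchy with four leaves achieves $\Theta(\log m)$. The two statements are compatible because the hard pools depend on the draw.

Our upper bounds describe what a designed hierarchy can do. They make no claim about natural taxonomies, and the extra bit is suited to an oracle that computes the scores rather than to a human annotator. The learner examines $e^{O(d\log d)}$ candidates, so we do not claim time polynomial in $d$. We have not optimized the polynomial in $k$ and $d$. For $k$ intervals it is larger than the factor $k$ in [1], although we need neither supplied points nor a leaf per interval.

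## 6 Related Work

The model and the interval example are due to Mo, Scott and Downey [1]. The circle example is Dasgupta's [2]. Our stars are a colored version of those that define the star number of Hanneke and Yang [13].

Kane, Lovett, Moran and Zhang [3] obtain logarithmic bounds for halfspaces with comparison queries in the plane, or under margin or bit-complexity assumptions, and prove a linear lower bound in $\mathbb R^3$. Proposition 4(b) uses their inference-dimension argument.

The closest work on single-instance queries is by Ben-Eliezer, Hopkins, Yang and Yu [4]. Their derivative signs form a fixed hierarchy, which succeeds for univariate polynomial thresholds and fails for bivariate quadratics. Proposition 3 extends that failure to every fixed finite hierarchy, already for halfplanes, and quantifies it. They ask for simple or natural queries that handle halfspaces in three dimensions and multivariate polynomials. Proposition 2 shows that single-instance queries with two-bit answers suffice once they are randomized, though ours are not natural queries for people.

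Other logarithmic bounds on arbitrary pools use real-weighted comparisons [8], synthesized instances [5], questions about entire regions [14], or a bounded set of normal directions [15]. To our knowledge, none covers all halfspaces in dimension three or more with a constant number of predetermined bits per pool instance.

Several of our tools are borrowed.

- The use of Forster's transform [9] in point location comes from [8] and [5]. We adapt the reweighting and voting scheme of [5].
- Maximum-volume bases are the barycentric spanners of [10].
- The phase bit applies random Fourier features [11] and periodic one-bit quantization [12] to the logarithm of a score.
- Lemma 1 is a form of the high–low estimate, which goes back to Roth and to Guth, Solomon and Wang [17]. The boxes of flags, and rescaling to a box of maximal concentration, come from Cohen, Pohoata and Zakharov [7].
- The variance bound in Proposition 1(c) is the standard finite-field incidence estimate; see Vinh [16].

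## 7 Conclusions

With a random hierarchy independent of the data, the exponential savings of active over-labeling extend from intervals to all semialgebraic classes, at the cost of one extra bit per label. They do not extend to all VC classes. With a fixed hierarchy, halfplanes already require a number of leaves that grows almost linearly with the bit length of the instances.

It remains open whether the $\log\log N$ gap in the number of leaves can be closed. We also do not know the optimal dependence on $d$ in Proposition 2, or whether a learner with that guarantee can run in time polynomial in $d$.
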